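# TWO-SIDED ESTIMATION OF THE MOMENTS OF U-STATISTICS AND MULTIPLE RANDOM INTEGRALS BY MEANS OF SEMI-INVARIANTS

Claude

*Autonomous unpublished manuscript*

> I prove that the semi-invariants $\kappa_m$ of a centered $U$-statistic $Z$ of order $k$ determine the size of its moments. If the sample consists of $n$ independent, identically distributed variables, $p\le n$ is even, and the kernel has a finite $p$-th moment, then $\|Z\|_p$ is comparable to $p\max_{2\le m\le p}(|\kappa_m|/(p\,m!))^{1/m}$, with constants depending only on $k$. The kernel may be signed, unbounded, degenerate and dependent on $n$. The same holds, for $p\le n$, for sums over dissociated exchangeable arrays, such as subgraph counts in a random graph with $n$ vertices. For multiple Wiener–Itô and Poisson integrals it holds for all finite even moments. As an application I show that if a $U$-statistic has a kernel with finite moments and $Ee^{|Z|}\le e^n$, then $Ee^{zZ}$ has no zeros in a disc whose radius depends only on $k$.

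## 1. Introduction. Statement of the main results.

The aim of this paper is to find the order of magnitude of the high moments of $U$-statistics and multiple random integrals with an arbitrary kernel.

The starting point is Major's paper [14]. It estimates the moments of a $k$-fold Wiener–Itô integral through its semi-invariants (cumulants), which are sums over connected diagrams. Under a weak dependence condition with a small parameter $R$, Major obtains moments of Gaussian size up to the order $R^{-2/(k-1)}$. Latała's theorem [12] gives this up to the order $R^{-2}$. Its proof was questioned in [14], but the theorem is true, and Lehec [13] gave another proof. Major also proposed to apply his method to degenerate $U$-statistics.

This leaves a question about the method itself. Semi-invariants always give an upper bound for the moments, but for a general random variable this bound may be far too large. Is it too large for multiple integrals and $U$-statistics? I show that it gives the true order, for every kernel.

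First I introduce some notation. Put $\|Z\|_p=(E|Z|^p)^{1/p}$. The semi-invariants $\kappa_m(Z)$ are the polynomials of the moments defined by the identity of formal power series
$$
\sum_{m\ge0}EZ^m\frac{z^m}{m!}=\exp\Big(\sum_{m\ge1}\kappa_m(Z)\frac{z^m}{m!}\Big).
$$
This definition is also used for complex random variables. Throughout, $p\ge2$ is an even integer, and
$$
\Gamma_p(Z)=p\max_{2\le m\le p}\left(\frac{|\kappa_m(Z)|}{p\,m!}\right)^{1/m}. \tag{1.1}
$$

Let $Y_I$ be real random variables indexed by the $k$-element sets $I$ of positive integers. Assume that this array is *exchangeable*, i.e. its distribution is invariant under finite permutations of the integers. Assume also that it is *dissociated*, i.e. $(Y_I)_{I\subset A}$ and $(Y_I)_{I\subset B}$ are independent for disjoint sets $A$ and $B$. For $n\ge\max(k,2)$ I call
$$
Z=\sum_{I\subset\{1,\dots,n\},\ |I|=k}(Y_I-EY_I) \tag{1.2}
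$$
a *generalized $U$-statistic of order $k$ and size $n$*.

Ordinary $U$-statistics arise when $Y_I=f(\xi_i,\,i\in I)$, with a symmetric kernel $f$ and independent, identically distributed variables $\xi_i$. A sum of $U$-statistics of orders at most $k$ is again a $U$-statistic of order $k$, so von Mises statistics and polynomials of sums of such variables are included. So is the centered number of copies, or induced copies, of a graph with $k$ vertices in the random graph $G(n,\rho)$.

For $k=1$ the moments are described by the following result.

**Theorem A** (Latała [11]). *Let $\xi_1,\dots,\xi_n$ be independent, identically distributed and symmetric, and let $p\le n$. Then $\|\xi_1+\dots+\xi_n\|_p$ is comparable, up to universal constants, to*
$$
\sup_{2\le s\le p}\ \frac ps\left(\frac{nE|\xi_1|^s}{p}\right)^{1/s}.
$$

The main result says that this formula holds in every order if $nE|\xi_1|^s$ is replaced by the absolute value of the $s$-th semi-invariant.

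**Theorem about the moments and semi-invariants of $U$-statistics.** *Let $Z$ be a generalized $U$-statistic of order $k$ and size $n$. Let $p\le n$ be even, and let $EY_I^p<\infty$. Then*
$$
\tfrac14\|Z\|_p\le\Gamma_p(Z)\le C\|Z\|_p \tag{1.3}
$$
*with a constant $C$ depending only on $k$. The second inequality means that*
$$
|\kappa_m(Z)|\le m!\,p\left(\frac{C\|Z\|_p}{p}\right)^m\quad\text{for all }2\le m\le p. \tag{1.4}
$$

From now on $C\ge1$ and $c>0$ denote constants that depend only on $k$ and may change from line to line.

*Remark.* The first inequality in (1.3) is elementary and holds for every centered random variable. The content of the theorem is (1.4). The bound available for general random variables is $|\kappa_m|\le m!(2\|Z\|_p)^m$, so (1.4) gains a factor $p^{1-m}$. It is the bound satisfied by a sum of $p$ independent terms of size $\|Z\|_p/p$.

The range $p\le n$ cannot be enlarged by more than a constant factor. For a sum of $n$ random signs, $\|Z\|_p\le n$, while $\Gamma_p(Z)\ge\sqrt{pn/2}$.

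The theorem will be deduced from the following special case.

**Simplified version of the theorem.** *Let $Y_I=f(\xi_i,\,i\in I)$, where $f$ is a bounded symmetric Borel function on $[0,1]^k$, and the $\xi_i$ are independent and uniformly distributed. Let $p\le n$ be even. Then (1.4) holds for $2\le m\le p/2$.*

*Reduction of the theorem to its simplified version.* I begin with the first inequality in (1.3). Let $b>\Gamma_p(Z)/p$ and $K(z)=\sum_{m=2}^p\kappa_mz^m/m!$. Then $|K(z)|\le p/2$ on the circle $|z|=1/(2b)$. The number $EZ^p/p!$ is the coefficient of $z^p$ in $e^{K(z)}$. Hence Cauchy's inequality gives
$$
EZ^p\le p!\,(2b)^pe^{p/2}\le(4pb)^p. \tag{1.5}
$$

Next I extend the simplified version to $p/2<m\le p$. We may assume that $Z\neq0$ and normalize $Z$ so that $C\|Z\|_p/p=1/2$. Put
$$
M(z)=\sum_{m\le p}EZ^m\frac{z^m}{m!},\qquad K_0(z)=\sum_{m\le p/2}\kappa_m\frac{z^m}{m!}.
$$
On the unit circle $|M(z)|\le e^{p/2}$ and $|K_0(z)|\le p/2$. A product of two terms of degree greater than $p/2$ has degree greater than $p$, so
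$$
M(z)e^{-K_0(z)}=1+\sum_{p/2<m\le p}\kappa_m\frac{z^m}{m!}+O(z^{p+1}).
$$
Thus $|\kappa_m|/m!\le e^p\le e^{2m}$ for $p/2<m\le p$. This is (1.4) with $2e^2C$ in place of $C$.

It remains to pass to general arrays. Write $S_A=\sum_{I\subset A}Y_I$ and $S=S_{\{1,\dots,n\}}$. Both sides of (1.4) are continuous functions of the first $p$ moments of $S$. By truncation we may therefore assume that the $Y_I$ are bounded.

Fix a realization of the array and a large integer $N$. Define the kernel $f_N(x_1,\dots,x_k)=Y_{\{x_1,\dots,x_k\}}$ on $\{1,\dots,N\}^k$, with value zero if two arguments agree. Let $S^N$ be the non-centered $U$-statistic with this kernel, based on $n$ independent uniform elements of $\{1,\dots,N\}$. It can be realized on $[0,1]$, so its centered version satisfies (1.4). Moreover,
$$
E\big((S^N)^r\mid Y\big)=\binom Nn^{-1}\sum_{A\subset\{1,\dots,N\},\,|A|=n}S_A^r+O(1/N).
$$
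The average on the right has expectation $ES^r$. Its variance is $O(1/N)$, because disjoint sets give independent terms. So along a subsequence these conditional moments converge almost surely to $ES^r$ for all $r\le p$. Inequality (1.4) for $Z$ follows. ∎

Section 2 contains the consequences of the theorem and a comparison with earlier results. In Section 3 the simplified version is reduced, by a recursion for conditional semi-invariants, to two statements called the Initial Estimate and the Increment Inequality. They are proved in Section 4. Section 5 shows that the result cannot be obtained by estimating the diagrams one by one.

## 2. Bounds on multiple integrals, zeros and tail probabilities.

If the underlying noise is infinitely divisible, then the restriction $p\le n$ disappears.

**Theorem about the moments of multiple integrals.** *Let the centered random variable $Z$ be of one of the following two types.*

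*(i) A polynomial of degree at most $k$ of an infinitely divisible random vector in $\mathbb R^d$ that has finite moments of all orders.*

*(ii) A sum of multiple integrals of orders $1,\dots,k$ with square integrable kernels, with respect to a white noise or a compensated Poisson measure with $\sigma$-finite reference measure.*

*Then (1.3) holds for every even $p$ such that $EZ^p<\infty$.*

*Proof.* In case (i) write the vector as a sum of $n=\max(k,p)$ independent, identically distributed vectors. These also have finite moments of all orders. After expanding the polynomial we see that $Z$ is a $U$-statistic of order $k$ and size $n$.

In case (ii) take finer and finer finite families of disjoint cells of finite measure, such that the kernels are the $L_2$-limits of their averages over products of cells. The conditional expectation of $Z$ given the noise of the cells is the sum of the integrals of these averaged kernels. It is a polynomial of degree at most $k$ of independent Gaussian or Poisson variables, so it is of type (i). These conditional expectations converge to $Z$ in $L_2$, and hence in $L_p$ by the martingale convergence theorem. ∎

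By (1.4), every known moment inequality turns into a bound on semi-invariants. I give the two cases that concern the problems of [14].

For a partition $P$ of the variables of a function $f$, let $V_P(f)$ be the supremum of $\int f\prod_{B\in P}g_B$, where $g_B$ depends on the variables in $B$ and has $L_2$-norm at most 1. Let $V_s(f)$ be the maximum of $V_P(f)$ over the partitions with $s$ elements. If $Z=\int f\,d\mu_W^k$ is the $k$-fold Wiener–Itô integral of a symmetric kernel, then Latała's theorem states that
$$
c\max_{1\le s\le k}p^{s/2}V_s(f)\le\|Z\|_p\le C\max_{1\le s\le k}p^{s/2}V_s(f). \tag{2.1}
$$
(See [12], and [2] for the non-decoupled form.)

A kernel of a $U$-statistic is *canonical* if its integral in each variable vanishes. For $A\subset\{1,\dots,k\}$ and a partition $P$ of $A$, compute $V_P$ of $f$ as a function of the variables in $A$. Let $V_{A,P}(f)$ be the essential supremum of the result over the other variables. For $A=\emptyset$ this means $\|f\|_\infty$, with $|P|=0$. Adamczak's inequality [1], combined with decoupling [5], states that a $U$-statistic with a bounded canonical kernel satisfies
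$$
\|Z\|_p\le C\max_{A,P}\ n^{|A|/2}\,p^{\,k-|A|+|P|/2}\,V_{A,P}(f). \tag{2.2}
$$

**Theorem about the sum of connected diagrams.** *Let $k\ge2$ and $0<R\le1$.*

*(a) Let $Z$ be a $k$-fold Wiener–Itô integral whose symmetric kernel satisfies $V_s(f)\le R^{s-1}$ for $1\le s\le k$. Then for all $m\ge2$*
$$
|\kappa_m(Z)|\le C^m\,m!\,R^{m-2}\max(1,mR^2)^{(k-2)m/2}. \tag{2.3}
$$

*(b) Let $Z$ be a $U$-statistic with a bounded canonical kernel, and let $R^{-2}\le n$ be an even integer. Suppose that $n^{|A|/2}V_{A,P}(f)\le R^{2(k-|A|)+|P|-1}$ for all $A$ and $P$. Then $|\kappa_m(Z)|\le C^mm!\,R^{m-2}$ for $2\le m\le R^{-2}$.*

*Proof.* For (a) put $q=\max(m,R^{-2})$ and choose an even $p\in[q,2q]$. Then $p\le2mR^{-2}$, and (2.1) gives $\|Z\|_p/p\le CR(pR^2)^{(k-2)/2}$. Now apply (1.4). For (b) take $p=R^{-2}$. Then (2.2) gives $\|Z\|_p/p\le CR$, and (1.4) applies again. ∎

Under the hypothesis of (a), formula (3.14) of [14] gives $|\kappa_m|\le(km)^{km/2}R^{m-2}$. For $m\le R^{-2}$, estimate (2.3) replaces the number of diagrams by $C^mm!$. Inserted in (1.5), it returns moments of Gaussian size in the whole range $p\le R^{-2}$.

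The next consequence involves no norms of the kernel.

**Theorem about the zeros of the Laplace transform.** *Let $Z$ be a generalized $U$-statistic of order $k$ and size $n$ whose terms $Y_I$ have finite moments of all orders. Suppose that $Ee^{|Z|}\le e^T$ with some $1\le T\le n$. Then $Ee^{zZ}\ne0$ for all complex $|z|\le c$, and in this disc*
$$
|\log Ee^{zZ}|\le CT|z|^2 .
$$

*Proof.* Choose an even $p\le n$ with $T/2\le p\le2T$. After replacing $Z$ by $Z/2$ we may assume that $Ee^{|Z|}\le e^p$. Then $EZ^p\le p!\,e^p$, so $\|Z\|_p\le ep$. Put $r=1/(2eC)$ with the constant of (1.4), and let $K(z)=\sum_{m=2}^p\kappa_mz^m/m!$. By (1.4),
$$
|K(z)|\le\tfrac p2|z/r|^2\quad\text{for }|z|\le r.
$$
The function $g(z)=e^{-K(z)}Ee^{zZ}-1$ is analytic in this disc and bounded there by $e^{2p}$. It has a zero of order at least $p+1$ at the origin. By the Schwarz lemma,
$$
|g(z)|\le e^{2p}|z/r|^{p+1}\le|z/r|^2\quad\text{for }|z|\le e^{-5}r .
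$$
Both statements follow from the identity $Ee^{zZ}=e^{K(z)}(1+g(z))$. ∎

For a general random variable the hypothesis excludes zeros only in a disc of radius of order $1/T$, as the example $Z=\pm T$ shows. The hypothesis is also necessary up to constants, since the conclusion at $z=\pm c$ gives $Ee^{c|Z|}\le2e^{CT}$.

With $T=n$, the theorem concerns a mean field system of $n$ particles with a $k$-body interaction. If the free energy is of order $n$ for both signs of the interaction, then the high temperature expansion converges in a disc that does not depend on $n$, on the state space or on the interaction.

For instance, suppose only that $Ee^{|Y_I-EY_I|}\le e$, and put $l=\lfloor n/k\rfloor$. The variable $l\binom nk^{-1}Z$ is an average of sums of $l$ independent copies of $Y_I-EY_I$. By Jensen's inequality it satisfies the hypothesis with $T=l$. This includes small multiples of the logarithmic interaction on a torus, with either sign.

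Finally, (1.4) can be combined with a lemma of Rudzkis, Saulis and Statulevičius, which I quote from [7, Theorem 2.2]. Let $EZ=0$ and $EZ^2=1$. Let $s\ge2$ be even, $s\le2\Delta^2$, and suppose that $|\kappa_m|\le(m-2)!\,\Delta^{2-m}$ for $3\le m\le s+2$. Then for $0\le x\le\sqrt s/10$
$$
P(Z\ge x)=e^{L(x)}(1-\Phi(x))\Big(1+O\Big(\frac{1+x}{\sqrt s}\Big)\Big),\qquad|L(x)|\le\frac{1.2\,x^3}{\Delta}. \tag{2.4}
$$
Here $\Phi$ is the standard normal distribution function, the implied constant is universal, and $L$ is the Cramér–Petrov series formed from $\kappa_3,\dots,\kappa_s$.

**Corollary.** *Let $Z$ and $p$ satisfy the conditions of the main theorem or of the theorem about multiple integrals. Suppose that $EZ^2=1$ and $\|Z\|_p\le B\sqrt p$ with some $B\ge1$. If $\Delta=c\sqrt p/B^3\ge1$, then (2.4) holds with some $s\ge\Delta^2$, and in particular for $0\le x\le\Delta/10$.*

*Proof.* For $m\ge3$ we have $m\le3(m-2)$ and $m(m-1)\le6^{m-2}$. So (1.4) gives $|\kappa_m|\le(m-2)!\,\Delta^{2-m}$ for $3\le m\le p$, with $\Delta=\sqrt p/(6C^3B^3)$. The largest even $s\le2\Delta^2$ satisfies $s\ge\Delta^2$ and $s+2\le p$. ∎

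Let me compare these results with earlier ones. Giné, Latała and Zinn [10] proved two-sided inequalities of Rosenthal type for $U$-statistics, but the ratio of their two sides grows with $p$. Inequality (2.2) is an upper bound only. Two-sided bounds with constants independent of $p$ are known for sums [11], for Gaussian polynomials [12], and for multilinear forms in variables with regularly growing moments (see Meller [15]). I know of no earlier such bound for general $U$-statistics or Poisson integrals.

The earlier bounds on semi-invariants are stated in terms of the kernel. The closest to (1.4) is the dependency graph estimate of Féray, Méliot and Nikeghbali [9]. For bounded kernels it gives $|\kappa_m|\le m!\,n(Cn^{k-1}\|f\|_\infty)^m$ for all $m$. This has the form of (1.4) with $p=n$, where $\|Z\|_n$ is replaced by its trivial bound $n^k\|f\|_\infty$. For kernels satisfying Bernstein type conditions see [16] and [6]. For Wiener–Itô integrals, Schulte and Thäle [17] proved bounds that contain the factor $(m!)^{k/2}$, as those of [14] do. Fang and Koike [8] obtained relative error bounds for the tails of these integrals from Latała's norms by Stein's method.

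## 3. A recursion for conditional semi-invariants.

In this section and the next one the conditions of the simplified version are assumed. The sample is cut into $p$ blocks, which are integrated out one after the other, and the conditional semi-invariants are followed along the way. This is a discrete analogue of the flow used by Brydges and Kennedy [4] for Mayer expansions, and the final step is the classical method of majorants. The difficulty is to control the flow by the single number $\|Z\|_p$. For this purpose the sample points get complex weights.

Consider the complex measures $\nu=\sum_ia_i\delta_{x_i}$ on $[0,1]$ with finite support. By a *polynomial* I mean a function
$$
u(\nu)=\sum_{d=0}^D\int g_d\,d\nu^{\otimes d}
$$
with bounded Borel functions $g_d$. A *block of size $b$* is a random measure $\eta=\delta_{\xi_1}+\dots+\delta_{\xi_b}$ with independent uniform points. Polynomials form an algebra, and $\nu\mapsto Eu(\nu+\eta)$ is a polynomial if $u$ is.

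Hoeffding's decomposition gives
$$
Z=\sum_{d=1}^k\ \sum_{i_1<\dots<i_d\le n}f_d(\xi_{i_1},\dots,\xi_{i_d})
$$
with bounded, symmetric, canonical kernels $f_d$. Change $f_d$ on a null set so that it vanishes whenever two arguments agree, and define
$$
Q(\nu)=\sum_{d=1}^k\frac1{d!}\int f_d\,d\nu^{\otimes d}.
$$
If the points $x_i$ are distinct, then
$$
Q\Big(\sum_ia_i\delta_{x_i}\Big)=\sum_{d=1}^k\ \sum_{i_1<\dots<i_d}a_{i_1}\cdots a_{i_d}\,f_d(x_{i_1},\dots,x_{i_d}). \tag{3.1}
$$

Since $p\le n$, we can write $n=b_1+\dots+b_p$ with integers $1\le b_t\le2n/p$. Let $\eta^{(1)},\dots,\eta^{(p)}$ be independent blocks of these sizes, and define the polynomials
$$
u_j^{(t)}(\nu)=\frac1{j!}\,\kappa_j\big(Q(\nu+\eta^{(1)}+\dots+\eta^{(t)})\big),\qquad j\ge1,\quad0\le t\le p .
$$
Then
$$
u_1^{(0)}=Q,\qquad u_j^{(0)}=0\ \text{ for }j\ge2,\qquad u_m^{(p)}(0)=\frac{\kappa_m(Z)}{m!}. \tag{3.2}
$$
The joint semi-invariant of random variables $X_1,\dots,X_r$ is
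$$
\kappa(X_1,\dots,X_r)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}E\prod_{i\in B}X_i, \tag{3.3}
$$
where $\pi$ runs through the partitions of $\{1,\dots,r\}$.

**Formula for one step of the integration.** *Fix $\nu$ and $1\le t\le p$, and put $D_j=u_j^{(t-1)}(\nu+\eta^{(t)})-u_j^{(t-1)}(\nu)$. Then*
$$
u_m^{(t)}(\nu)=Eu_m^{(t-1)}(\nu+\eta^{(t)})+\sum_{r=2}^m\frac1{r!}\sum_{\substack{j_1+\dots+j_r=m\\ j_i\ge1}}\kappa(D_{j_1},\dots,D_{j_r}). \tag{3.4}
$$

*Proof.* Let $U^{(t)}=\sum_jz^ju_j^{(t)}$ and $D=\sum_jz^jD_j$, as formal power series. Fubini's theorem, applied to each coefficient, gives
$$
\exp U^{(t)}(\nu)=E\exp U^{(t-1)}(\nu+\eta^{(t)}).
$$
Hence
$$
U^{(t)}(\nu)=U^{(t-1)}(\nu)+\log Ee^D=U^{(t-1)}(\nu)+ED+\sum_{r\ge2}\frac{\kappa_r(D)}{r!}.
$$
Expand $\kappa_r(D)$ by multilinearity and compare the coefficients of $z^m$. ∎

Call $W=\sum_{i=1}^La_i\delta_{\xi_i}$ a *weighted sample of length $L\ge0$* if the $\xi_i$ are independent and uniform, and the $a_i$ are non-random complex numbers with $|a_i|\le2$. For $1\le j\le p/2$ define
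$$
\|u\|_{(j)}=\sup_W\ e^{-jL/n}\,\|u(W)\|_{p/j}, \tag{3.5}
$$
where the supremum is taken over the weighted samples of all lengths. The exponents $p/j$ and the factors $e^{-jL/n}$ are chosen to fit Hölder's inequality for the products in (3.4).

I need the following two statements.

**Initial Estimate.** *We have $\|Q\|_{(1)}\le C\|Z\|_p$.*

**Increment Inequality.** *Let $q\ge2$ and $N=\lceil q\rceil$. There is a random vector $(\alpha_1,\dots,\alpha_N)\in\mathbb C^N$ with $|\alpha_i|=2$, whose distribution depends only on $N$, with the following property. Let $u$ be a polynomial and $\nu$ a fixed measure. Let $\eta,\eta_1,\dots,\eta_N$ be independent blocks of equal size, independent of the vector $(\alpha_i)$. Then for all $2\le s\le q$*
$$
\|u(\nu+\eta)-u(\nu)\|_s\le\frac{64\,s}{q}\,\Big\|u\Big(\nu+\sum_{i=1}^N\alpha_i\eta_i\Big)\Big\|_q. \tag{3.6}
$$

Thus the effect of one block is about $q$ times smaller than the size of $u$ after the addition of $q$ blocks. The constant does not depend on the degree of $u$. This is essential, because $u_j^{(t)}$ may have degree $kj$.

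*Proof of the simplified version with the help of these two statements.* Fix $t$ and $m\le p/2$. For $j\le m$ put $N_j=\lceil p/j\rceil$ and
$$
\beta_j(\nu)=\frac{64j}p\Big\|u_j^{(t-1)}\Big(\nu+\sum_{i=1}^{N_j}\alpha_i\eta_i\Big)\Big\|_{p/j},
$$
where the $\eta_i$ are blocks of size $b_t$. By (3.6),
$$
\|D_j\|_s\le s\,\beta_j(\nu)\quad\text{for }2\le s\le p/j .
$$

Let $j_1+\dots+j_r=m$, and let $B\subset\{1,\dots,r\}$ be non-empty. The exponents $s_i=\min(2|B|,\,p/j_i)$ satisfy
$$
\sum_{i\in B}\frac1{s_i}\le\frac12+\frac mp\le1 .
$$
This is the reason for the restriction $m\le p/2$. By Hölder's inequality,
$$
\Big|E\prod_{i\in B}D_{j_i}\Big|\le(2|B|)^{|B|}\prod_{i\in B}\beta_{j_i}(\nu)\le(2e)^{|B|}\,|B|!\prod_{i\in B}\beta_{j_i}(\nu).
$$
Also $\sum_\pi|\pi|!\prod_{B\in\pi}|B|!=r!\,2^{r-1}$, since both sides count the ways to order $\{1,\dots,r\}$ and cut the sequence into intervals. So (3.3) yields
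$$
\frac1{r!}|\kappa(D_{j_1},\dots,D_{j_r})|\le(4e)^r\prod_{i=1}^r\beta_{j_i}(\nu). \tag{3.7}
$$

Now substitute for $\nu$ a weighted sample $W$ of length $L$, independent of all the other variables. Given the $\alpha_i$, the measure $W+\sum_{i\le N_j}\alpha_i\eta_i$ is a weighted sample of length $L+N_jb_t$. We have $N_j\le2p/j$ and $b_t\le2n/p$, so $jN_jb_t/n\le4$. Therefore
$$
\|\beta_j(W)\|_{p/j}\le64e^4\,e^{jL/n}\,x_j(t-1),\qquad\text{where }x_j(t)=\frac jp\,\|u_j^{(t)}\|_{(j)}. \tag{3.8}
$$
Similarly, $W+\eta^{(t)}$ is a weighted sample of length $L+b_t$. By Jensen's inequality the first term on the right of (3.4) therefore has $\|\cdot\|_{(m)}$-norm at most $e^{2m/p}\|u_m^{(t-1)}\|_{(m)}$.

For the other terms use (3.7), (3.8) and Hölder's inequality in the form
$$
\Big\|\prod_i\beta_{j_i}(W)\Big\|_{p/m}\le\prod_i\|\beta_{j_i}(W)\|_{p/j_i}.
$$
With $H=256e^5$ we obtain, for $1\le m\le p/2$ and $1\le t\le p$,
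$$
x_m(t)\le e^{2m/p}x_m(t-1)+\frac mp\sum_{r=2}^mH^r\sum_{j_1+\dots+j_r=m}\ \prod_{i=1}^rx_{j_i}(t-1). \tag{3.9}
$$

Put $\varepsilon=1/(16H^2)$ and $A=x_1(0)/\varepsilon$. I claim that
$$
x_m(t)\le\frac{\varepsilon A^me^{3mt/p}}{m^2}\quad\text{for }1\le m\le p/2,\quad0\le t\le p. \tag{3.10}
$$
For $t=0$ this follows from (3.2). For the induction step observe that
$$
\sum_{i+j=m}\frac{m^2}{i^2j^2}=\sum_{i+j=m}\Big(\frac1i+\frac1j\Big)^2\le4\sum_{i\ge1}\frac1{i^2}<8 .
$$
By iteration, $\sum_{j_1+\dots+j_r=m}\prod_ij_i^{-2}\le8^{r-1}m^{-2}$. The choice of $\varepsilon$ gives $\sum_{r\ge2}(H\varepsilon)^r8^{r-1}\le\varepsilon$. Hence, if (3.10) holds for $t-1$, then (3.9) gives
$$
x_m(t)\le\frac{\varepsilon A^me^{3m(t-1)/p}}{m^2}\Big(e^{2m/p}+\frac mp\Big)\le\frac{\varepsilon A^me^{3mt/p}}{m^2}.
$$
This proves (3.10).

Finally take $t=p$, and use the weighted sample of length zero in (3.5). By (3.2) and (3.10),
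$$
\frac{|\kappa_m(Z)|}{m!}\le\frac pm\,x_m(p)\le p\,(e^3A)^m .
$$
By the Initial Estimate, $A=\|Q\|_{(1)}/(\varepsilon p)\le C\|Z\|_p/p$. This is the simplified version. ∎

## 4. The proofs of the Increment Inequality and the Initial Estimate.

The Increment Inequality rests on an exact identity. It expresses the effect of one block as $1/N$ times an average over $N$ weighted blocks. Random roots of unity are used to select the diagonal terms of a multilinear form. This device is known from the generalized Rademacher functions of Aron and Globevnik [3].

*Proof of the Increment Inequality.* Choose a random integer $\ell$ with $P(\ell=l)=2^{-l}$, $l\ge1$. Given $\ell$, let $\omega_1,\dots,\omega_N$ be independent, uniformly distributed $\ell$-th roots of unity. Let $\zeta$ be uniform on the unit circle and independent of these variables. Put $\alpha_i=2\zeta\omega_i$, and write
$$
D(\eta)=u(\nu+\eta)-u(\nu),\qquad G=u\Big(\nu+\sum_{i=1}^N\alpha_i\eta_i\Big).
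$$
I claim that for every function $\psi\ge0$ with $E\psi(\eta)=1$
$$
E\,\psi(\eta)D(\eta)=\frac1N\,E\Big(\bar\zeta^{\,\ell}\,G\prod_{i=1}^N\psi(\eta_i)\Big). \tag{4.1}
$$

Since $u$ is a polynomial and $\nu$ is fixed, there is a finite expansion
$$
u(\nu+\lambda)=u(\nu)+\sum_{l\ge1}B_l(\lambda,\dots,\lambda),
$$
where $B_l$ is an $l$-linear form with a bounded kernel. Condition on $\ell=l$. Averaging $\bar\zeta^{\,l}G$ over $\zeta$ keeps only the term of degree $l$, and leaves
$$
2^l\sum_{i_1,\dots,i_l=1}^N\omega_{i_1}\cdots\omega_{i_l}\,B_l(\eta_{i_1},\dots,\eta_{i_l}).
$$
The expectation of $\omega_{i_1}\cdots\omega_{i_l}$ is 1 if the multiplicity of every index is divisible by $l$, and it is 0 otherwise. The first case means that $i_1=\dots=i_l$. So the conditional expectation of $\bar\zeta^{\,\ell}G\prod_i\psi(\eta_i)$ given $\ell=l$ equals
$$
2^lN\,E\,\psi(\eta)B_l(\eta,\dots,\eta).
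$$
Multiplying by $2^{-l}$ and summing over $l$ we get (4.1).

Let $s'$ and $q'$ be the exponents conjugate to $s$ and $q$. By (4.1), Hölder's inequality and the independence of the blocks,
$$
|E\psi D|\le\frac1q\,\|\psi\|_{q'}^N\,\|G\|_q. \tag{4.2}
$$

Take a function $\varphi\ge0$ of $\eta$ with $\|\varphi\|_{s'}\le1$, and put
$$
\psi=\frac{1+\varphi/s}{\gamma},\qquad\gamma=1+\frac{E\varphi}s\in[1,2].
$$
Then $\|\psi\|_1=1$ and $\|\psi\|_{s'}\le1+1/s$. We have $1/q'=(1-s/q)+(s/q)/s'$, so interpolation gives
$$
\|\psi\|_{q'}\le(1+1/s)^{s/q}\le e^{1/q}.
$$
As $N\le2q$, it follows that $\|\psi\|_{q'}^N\le e^2$. Apply (4.2) to this function $\psi$ and to the constant function 1. Since $\varphi=s(\gamma\psi-1)$, we get
$$
|E\varphi D|\le\frac sq\,(2e^2+1)\|G\|_q\le\frac{16s}q\,\|G\|_q .
$$
A complex function of $L_{s'}$-norm at most 1 is a combination of four such functions $\varphi$, with coefficients $\pm1$ and $\pm i$. Inequality (3.6) follows by duality. ∎

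*Proof of the Initial Estimate.* For $a\in\mathbb C^L$ put
$$
U_d^L(a)=\sum_{i_1<\dots<i_d\le L}a_{i_1}\cdots a_{i_d}\,f_d(\xi_{i_1},\dots,\xi_{i_d}),
$$
and write $U_d^L$ when all $a_i=1$. By (3.1), $Q(W)=\sum_dU_d^L(a)$ almost surely, and $Z=\sum_dU_d^n$.

Let first $a\in[0,1]^L$. Replace each $\xi_i$ by a new independent point with probability $1-a_i$, independently for different $i$, and take the conditional expectation given the original sample. This operation is a contraction in $L_p$. Since $f_d$ is canonical, it maps $U_d^L$ to $U_d^L(a)$. Hence
$$
\|U_d^L(a)\|_p\le\|U_d^L\|_p\quad\text{for }a\in[0,1]^L. \tag{4.3}
$$
The same operation, applied to $Z$ with all $a_i=\theta$, gives $\|\sum_d\theta^dU_d^n\|_p\le\|Z\|_p$ for $0\le\theta\le1$. The coefficients of a polynomial of degree at most $k$ are fixed linear combinations of its values at $0,1/k,\dots,1$. Therefore
$$
\|U_d^n\|_p\le C\|Z\|_p,\qquad1\le d\le k. \tag{4.4}
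$$

Next let $a\in\mathbb C^L$ have coordinates of modulus at most 2. Write $a=8\sum_{r=0}^3i^ra^{(r)}$ with $a^{(r)}\in[0,1/4]^L$. The map
$$
(\theta_0,\dots,\theta_3)\mapsto U_d^L\Big(\sum_r\theta_ra^{(r)}\Big)
$$
is an $L_p$-valued polynomial of degree at most $k$ in four variables. By (4.3) its norm is at most $\|U_d^L\|_p$ on $[0,1]^4$. Lagrange interpolation at the point $\theta_r=8i^r$ gives
$$
\|U_d^L(a)\|_p\le C\|U_d^L\|_p. \tag{4.5}
$$

It remains to compare different lengths. If $L\le n$, then $U_d^L$ is a conditional expectation of $U_d^n$. If $L>n$, then $U_d^L$ equals $\binom Ld/\binom nd$ times the average of the copies of $U_d^n$ built from the $n$-element subsamples, and $\binom Ld/\binom nd\le(eL/n)^d$. In both cases
$$
\|U_d^L\|_p\le\max(1,eL/n)^k\,\|U_d^n\|_p\le Ce^{L/n}\|U_d^n\|_p. \tag{4.6}
$$
Relations (4.4), (4.5) and (4.6) give $\|Q(W)\|_p\le Ce^{L/n}\|Z\|_p$. This proves the Initial Estimate and completes the proof of the main theorem. ∎

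## 5. On the role of cancellation between diagrams.

In [14] the absolute value of each diagram is estimated separately. I show by an example of order 3 that no improvement of those estimates can reach Latała's range.

Let $N=10M$ and
$$
Z=\sum_{i,j,l=1}^Na(i,j,l)\,g_i\,g'_j\,g''_l,\qquad a(i,j,l)=\pm N^{-3/2},
$$
where all $g_i$, $g'_j$, $g''_l$ are independent standard normal variables. The diagram formula reads $EZ^{2M}=\sum_\gamma F_\gamma$. Here $\gamma$ runs through the triples of pairings of $\{1,\dots,2M\}$. The number $F_\gamma$ is the sum of the products of $2M$ coefficients over the $N^{3M}$ labelings of the edges of $\gamma$.

**Proposition.** *There are universal constants $c,C>0$ such that for every $M\ge1$ the signs can be chosen so that $V_1(a)=1$, $V_2(a)\le CM^{-1/2}$, $V_3(a)\le CM^{-1}$, and*
$$
\sum_\gamma F_\gamma\le C^MM^M,\qquad\sum_\gamma|F_\gamma|\ge c^MM^{3M/2}.
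$$

*Proof.* Choose the signs independently at random. For fixed unit test vectors, the linear form in the signs that appears in the definition of $V_s(a)$ has variance $N^{-3}$. The test vectors can be restricted to nets of cardinality $e^{CN^2}$ for $V_2$ and $e^{CN}$ for $V_3$. So by Hoeffding's inequality the bounds on $V_2$ and $V_3$ hold on an event $\Omega$ of probability at least $1-e^{-N}$. On $\Omega$ the bound on $\sum F_\gamma$ follows from (2.1), since symmetrization does not increase the norms $V_s$.

As a function of the signs, $N^{3M}F_\gamma$ is a multilinear polynomial of degree at most $2M$. Its coefficients are non-negative integers with sum $N^{3M}$. Hence $EF_\gamma^2\ge N^{-3M}$. Bonami's inequality gives $EF_\gamma^4\le81^M(EF_\gamma^2)^2$. By the Paley–Zygmund inequality,
$$
P\big(|F_\gamma|\ge\tfrac12N^{-3M/2}\big)\ge\tfrac9{16}\,81^{-M}.
$$
Since $e^{-N}\le\frac1{16}81^{-M}$, we get $E(|F_\gamma|1_\Omega)\ge\frac14\,81^{-M}N^{-3M/2}$. There are at least $(M!)^3$ diagrams. Summation over them shows that some choice of signs in $\Omega$ satisfies the last inequality. ∎

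The number $|F_\gamma|$ factorizes over the connected components of $\gamma$. Suppose that the sums of $|F_\gamma|$ over connected diagrams satisfied (2.3) with $R$ of order $M^{-1/2}$. Then the computation in (1.5) would give $\sum_\gamma|F_\gamma|\le C^MM^M$, which contradicts the Proposition for large $M$. So the passage from moments to semi-invariants costs only a constant factor in $\|Z\|_p$, while taking absolute values inside the semi-invariants can cost a power of $p$.

I finish with two limitations. First, (2.3) was deduced from Latała's theorem, so it does not give a new proof of that theorem. By (1.5), a direct proof of (2.3) would give one for the upper bound, and the Proposition shows that it would have to use the signs of the diagrams.

Second, the Increment Inequality uses many copies of the same block, and this is where the symmetry of $Z$ enters. Some condition of this kind is needed: a single random sign is a polynomial of $n$ independent variables, and it violates (1.4) for large $p$. I do not know which weaker forms of symmetry suffice.
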